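# The Latency–Bandwidth Staircase: Exact Round Exponents for Communication-Constrained Nonconvex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Training over a wide-area network pays once for every round trip and again for every bit. We determine how far bits can replace round trips when workers seek an $\epsilon$-stationary point of a smooth nonconvex loss in high dimension $d$. The answer is a staircase. For sufficiently smooth losses and $B$ bits per worker per round, the optimal number of rounds is $\tilde\Theta(\epsilon^{-5/3})$ for $d\ll B\ll d^2$, $\tilde\Theta(\epsilon^{-4/3})$ for $d^2\ll B\ll d^4$, and $\Theta(\epsilon^{-(p+1)/p})$ for $d^p\ll B\ll d^{p+1}$ with $p\ge4$. We also find the exponents for every finite order of smoothness.

The lower bounds allow arbitrary encodings, randomization and unlimited local computation. They hold for sufficiently many workers and all sufficiently large $d$. In particular, hiding latency has an exponential price: for $\gamma<1/3$, finishing in $\epsilon^{-1-\gamma}$ round trips takes messages of order $d^{\lceil1/\gamma\rceil}$ bits.

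## 1 Introduction

Data centers that train one model together are separated by links with long delays and limited capacity. Delayed aggregation addresses the first problem and gradient compression the second. Lu et al. [1] analyze the two in combination and tune staleness and compression ratio to minimize the time to a target accuracy. In their convergence bound, the cost of compression grows exponentially with staleness.

That bound is an upper bound for one algorithm, so it does not show that latency and bandwidth must interact. We ask for the trade-off imposed by the network itself. If a link carries $B$ bits during one latency period, how many such periods does training need under the best possible use of those bits?

There are many ways to spend them. A worker can fill the pipeline with stale gradients, send a compressed Hessian, sketch higher derivatives, or describe its loss far from the current model. Oracle lower bounds do not exclude these strategies. The usual hard functions are built from a few hidden vectors, so a worker who knows such a function could describe it in one message of length linear in $d$.

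Our contributions are the following.

- **A lower bound for all protocols.** We prove round lower bounds for messages of up to a small constant times $d^{p+1}$ bits, for every $p\ge1$. Each worker may know its entire loss. This is the main result.
- **Matching protocols.** The same exponents are attained with $O(d^p\log(1/\epsilon))$ bits. Thus increasing bandwidth by almost a factor $d$ can leave the exponent unchanged. It drops only at $d^2,d^4,d^5,d^6,\dots$
- **Optimal time to accuracy.** We obtain the optimal communication time for links whose bandwidth–delay product fluctuates within any one step. This covers every pipelined or adaptive schedule.

## 2 Preliminaries

### 2.1 The Optimization Problem

Worker $i\in[n]$ holds $f_i:\mathbb R^d\to\mathbb R$. A server must output $x$ with
$$\|\nabla f(x)\|\le\epsilon,\qquad f=\frac1n\sum_{i=1}^nf_i .$$
The accuracy in [1] refers to the squared norm, and so corresponds to our $\epsilon^2$. The norm of a multilinear map is its supremum over unit arguments, and $\|\cdot\|_F$ is the Frobenius norm.

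### 2.2 Protocols

In each round, all workers simultaneously send $B$ bits to the server, which then broadcasts a reply. A worker's message is any measurable function of its loss, the earlier replies and shared randomness. A protocol *succeeds* if, on every admissible instance, its output is $\epsilon$-stationary with probability at least $1/2$.

Our lower bound allows replies of unlimited length, so all earlier messages may be regarded as public. Our protocols use replies of $O(d\log(1/\epsilon))$ bits.

## 3 Theoretical Analysis of Rounds and Bits

### 3.1 Regular Assumptions

Fix an integer $s\ge1$. An instance is admissible if it satisfies two assumptions.

**Assumption 1** (Smoothness of order $s$). Each $f_i$ is $C^{s+1}$, and $\|\nabla^jf_i(x)\|\le1$ for all $x$ and $2\le j\le s+1$.

**Assumption 2** (Initialization). We have $f(0)-\inf f\le1$ and $\|\nabla f_i(0)\|\le1$ for every $i$.

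### 3.2 Theoretical Tool: Planted Tensor Chains

Our hard instance has hidden directions $u_0,u_1,\dots,u_J$, and every approximate stationary point reveals $u_J$. The argument has three steps.

**Step 1: Sharing the chain.** Consecutive directions are joined by rank-one tensors of order at least $p+1$. Each worker holds tensors that look Gaussian on their own. The chain emerges in their average.

**Step 2: Limiting one message.** A worker's tensors carry information of order $d$ about the hidden directions. Using Gaussian isoperimetry, we show that a message of $o(d^{p+1})$ bits retains only a vanishing fraction of it, for directions that the protocol has not yet reached. An induction then shows that each round advances by at most one link.

**Step 3: Building the loss.** A chain can be both very long and very smooth if it is a low-degree polynomial at the scale of its links. We construct such a polynomial with no premature stationary points.

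### 3.3 Round Complexity

For an integer $p\ge1$, define
$$\nu=\min\{s,\max\{p,3\}\},\qquad 
e(p,s)=\begin{cases}\dfrac32+\dfrac1{2\nu},&p=1,\\[6pt] 1+\dfrac1\nu,&p\ge2.\end{cases}$$

**Table 1.** The exponent of $1/\epsilon$ in the optimal number of rounds.

| Bits per worker per round | $s=1$ | $s=2$ | $s\ge3$ |
|---|---|---|---|
| $d\ll B\ll d^2$ | $2$ | $7/4$ | $5/3$ |
| $d^2\ll B\ll d^4$ | $2$ | $3/2$ | $4/3$ |
| $d^p\ll B\ll d^{p+1}$, $p\ge4$ | $2$ | $3/2$ | $1+1/\min\{p,s\}$ |

In the theorems, $c,C,\epsilon_0>0$ depend only on $p$ and $s$, and $0<\epsilon\le\epsilon_0$. Proofs are in the Appendix.

**Theorem 1** (Lower bound for all protocols). *Let $n\ge C$ if $p\ge2$, and $n\ge C\epsilon^{-4/3}$ if $p=1$. There are $c'>0$ and $d_0$, depending on $p,s,\epsilon,n$, such that for all $d\ge d_0$, every successful protocol with $B\le c'd^{p+1}$ uses at least*
$$c\,\epsilon^{-e(p,s)}$$
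*rounds.*

**Remark 1** (Compressed curvature). Take $p=1$. In the worst case, no compression of the Hessian to $o(d^2)$ bits improves on the round exponent of gradient-sized messages. The same holds for sketches of derivatives of any order, taken at any number of points.

**Theorem 2** (Matching protocols). *For every $n$ and every $d\ge\epsilon^{-2}$, a deterministic protocol with $B\le Cd^p\log(1/\epsilon)$ succeeds in*
$$C\,\epsilon^{-e(p,s)}\log^2(1/\epsilon)$$
*rounds. The logarithmic factor in the number of rounds is absent when $\nu\le p$, and in particular when $p\ge3$.*

**Remark 2** (The missing step). Nothing changes at $d^3$. Hessian-sized messages already attain the exponent $4/3$, and improving it requires order $d^4$ bits.

**Remark 3** (An exponential law). Let $0<\gamma<1/3$ and $s\ge1/\gamma$. Theorem 2 gives $O(\epsilon^{-1-\gamma})$ rounds with $O(d^{\lceil1/\gamma\rceil}\log(1/\epsilon))$ bits. For small $\epsilon$, Theorem 1 shows that $o(d^{\lceil1/\gamma\rceil})$ bits are insufficient.

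## 4 Modeling Time to Accuracy

### 4.1 Modeling Assumptions

We now remove the round structure and let all parties transmit continuously.

**Assumption 3** (Links). Each bit arrives $b$ seconds after it is sent. In every interval of length $b$, each link has between $B_{\min}$ and $B_{\max}$ bit slots in each direction. Every slot carries one bit, and the slot times do not depend on the losses.

**Assumption 4** (Computation). Local computation takes no time. This can only strengthen the lower bound.

### 4.2 Optimal Communication Time

**Theorem 3** (Time to accuracy). *Under the conditions of Theorems 1 and 2, suppose that*
$$Cd^p\log(1/\epsilon)\le B_{\min}\le B_{\max}\le c'd^{p+1}.$$
*Then the optimal worst-case time is $\tilde\Theta\big(b\,\epsilon^{-e(p,s)}\big)$. The lower bound holds even if the bandwidth trace is known in advance. The upper bound does not use the trace.*

**Remark 4** (Staleness and compression). In the notation of [1], a worker has about $\tau$ messages of $\delta V_g$ bits in flight, where $V_g=O(d)$ is the size of a gradient. As long as $\tau\delta V_g=o(d^2)$, no rule for adapting $\tau$ and $\delta$ can guarantee time below order $b\epsilon^{-5/3}$, however smooth the losses are.

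## 5 Related Work

**Communication-efficient training.** Huang et al. [2] and Tyurin [3] prove nonconvex lower bounds for zero-respecting algorithms with prescribed classes of compressors. Methods such as FedNL [4] spend additional bits on compressed Hessians. Theorem 1 restricts only the length of a message.

**Bits and rounds.** For convex problems, Arjevani and Shamir [5] prove round lower bounds under a structural assumption on the algorithm, and a $d^2$-bit lower bound for one round. Bounds on total communication for convex problems appear in [6, 7]. We know of no earlier determination of the nonconvex round exponent as a function of polynomial message size.

**Higher-order smoothness.** With derivatives and smoothness of order $p$, the optimal oracle complexity is $\epsilon^{-(p+1)/p}$ [8, 9]. First-order methods achieve the exponents $7/4$ and $5/3$ [10], and Zhou [11] proved these optimal for deterministic methods. The closest construction is that of Zhang et al. [12]. They extend the $5/3$ bound to randomized first-order queries using a polynomial core masked by Gaussian tensors.

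We borrow the polynomial core and Gaussian masking from [12], the long quadratic links from [11], and the use of a degenerate critical point at the origin from [13]. Those works bound queries, while our workers see their whole tensors. Our upper bounds adapt known ideas: regularized Taylor steps [8], turning a failure of convexity into descent [10], and Nesterov's simulation of third-order steps with second-order information [14].

**Distributed estimation.** Dudeja and Hsu [15] bound the communication needed to estimate a single spike in tensor PCA. Our problem chains many spikes, in the spirit of pointer chasing [16]. Our use of isoperimetry is related to the blowing-up method [17].

## 6 Conclusion

For smooth nonconvex losses in high dimension, bandwidth reduces the round exponent only at integer powers of the model size. We have located these thresholds and determined the exponents between them.

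The result has limits. The lower bound fixes $\epsilon$ before letting $d$ grow, and our proof does not make $d_0$ polynomial in $1/\epsilon$. It also needs more than two workers. The upper bounds ignore computation and gradient noise. When the bandwidth–delay product is below $d$, the lower bound remains valid, but we do not claim that it is tight.

## Appendix: Detailed Proofs

### A.1 Technical Results

From now on $\gamma$ denotes standard Gaussian measure.

**Lemma 1** (Standard facts; see [18, 19] for (a)–(d)).

(a) A ball of radius $R$ in a $D$-dimensional normed space has a $\xi$-net of size at most $(1+2R/\xi)^D$.

(b) If $\gamma(A)\ge1/2$, the points at Euclidean distance at least $t$ from $A$ have measure at most $e^{-t^2/2}$.

(c) A function of $k$ independent uniform unit vectors in $\mathbb R^N$ that is $L$-Lipschitz in each exceeds its mean by $t$ with probability at most $C_ke^{-c_kNt^2/L^2}$.

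(d) A centered Gaussian tensor of order $k$, with side lengths at most $D$ and covariance at most $I$, has norm at most $C_k\sqrt D$ with probability at least $1-e^{-D}$.

(e) (Banach) A symmetric multilinear form on a Euclidean space attains its norm at equal arguments.

The Mehler kernel $\mathcal M_\beta(y,o)$ is the density of $\mathcal N(\beta o,(1-\beta^2)I_D)$ with respect to $\gamma$, evaluated at $y$. Its Hermite expansion gives
$$\int\mathcal M_\beta(y,o)\mathcal M_\beta(y,o')\,d\gamma(y)=\mathcal M_{\beta^2}(o,o'),\qquad \mathbb E\,\mathcal M_{\beta^2}(o,o')=(1-\beta^2\rho)^{-D},\tag{1}$$
where the expectation is over standard Gaussians $o,o'$ with correlation $\rho$.

Fix an integer $K\ge1$ and put $\beta=1/(2\sqrt K)$. Let $Q:\mathbb R^N\times\mathbb R^N\to\mathbb R^{KN}$ be bilinear, with independent $\mathcal N(0,1/(KN))$ coefficients. For independent uniform unit vectors $v,v'$, set
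$$Z_Q(y)=\mathbb E_{v,v'}\,\mathcal M_\beta\big(y,\sqrt{KN}\,Q(v,v')\big).$$

**Lemma 2.** *With probability tending to one as $N\to\infty$, the map $Q$ is* good, *meaning that $\|Q\|\le C$ and $\int Z_Q^2\,d\gamma\le N$. If $K$ is large enough in terms of $\zeta>0$, then also, with probability tending to one,*
$$|\langle Q(v_1,v_2),Q(v_3,v_4)\rangle-\langle v_1,v_3\rangle\langle v_2,v_4\rangle|\le\zeta\quad\text{for all unit }v_1,\dots,v_4.\tag{2}$$

*Proof.* The norm bound is Lemma 1(d). Let $\rho_1,\rho_2$ be independent inner products of uniform unit vectors. By (1),
$$\mathbb E_Q\int Z_Q^2\,d\gamma=\mathbb E(1-\beta^2\rho_1\rho_2)^{-KN}\le\mathbb E\,e^{N(\rho_1^2+\rho_2^2)/4}\le2.$$
The last step holds because the even moments of $\sqrt N\rho_1$ are at most those of a standard Gaussian. Markov's inequality gives the bound on $Z_Q$.

For fixed vectors, Bernstein's inequality gives (2), with $\zeta/2$ in place of $\zeta$, except with probability $2e^{-c\zeta^2KN}$. A union bound over four $1/8$-nets and multilinearity finish the proof. ∎

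### A.2 Proof of Theorem 1

#### Sharing a chain among the workers

In this part $N\to\infty$ and all other parameters are fixed.

Let $U=(g_0,\dots,g_J)$ consist of independent standard Gaussians in $\mathbb R^N$, and put $u_j=g_j/\|g_j\|$. A *term* $\alpha$ of *level* $j$ with $k_\alpha$ inputs is a multilinear form
$$S_\alpha(x_1,\dots,x_{k_\alpha};y)=\langle u_{j'},x_1\rangle\cdots\langle u_{j'},x_{k_\alpha}\rangle\,\langle\varphi(u_j),y\rangle,\qquad j'\in\{j-1,j\}.$$
It is *plain* if $\varphi(u)=u$ and *squared* if $\varphi(u)=Q(u,u)$. It has $k_\alpha$ input slots labelled $j'$. It has one output slot labelled $j$ if it is plain, and two if it is squared.

Consider a family with at most three terms per level and $p\le k_\alpha\le k$. Colour the terms with six colours so that terms of the same colour have levels at least two apart. Such terms share no hidden vector. Split the $n\ge6$ workers into six nearly equal groups, one per colour.

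For each term of its colour, a worker receives a matrix $X$ generated as follows. All these draws are independent given $U$ and $Q$.

1. If label $j$ occupies $n_j$ slots, fill them with standard Gaussian vectors conditioned to have sum $\sqrt{n_j}\,g_j$. When $U$ is averaged out, the slot vectors are independent standard Gaussians.
2. Let $v_1,v_2,\dots$ be the normalized slot vectors, inputs first, and put $\theta=v_1\otimes\cdots\otimes v_{k_\alpha}$. For a plain term, let $D=N$ and let $o$ be the unnormalized output slot vector. For a squared term, let $D=KN$ and $o=\sqrt D\,Q(v_{k_\alpha+1},v_{k_\alpha+2})$.
3. With a standard Gaussian $G\in\mathbb R^{D\times N^{k_\alpha}}$, set
$$X=G+\big(\beta o+(\sqrt{1-\beta^2}-1)G\theta\big)\theta^\top .$$

We view $X$ as a tensor of order $k_\alpha+1$, and $\|X\|$ is its multilinear norm. Given the slot vectors, $X$ has density $\mathcal M_\beta(X\theta,o)$ with respect to $\gamma$.

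Let $n'$ be the size of the group, and let $c_\alpha$ be the product of $n_j^{-1/2}$ over all slots. Worker $i$'s *share* is $S_{\alpha,i}=nX/(n'\beta c_\alpha\sqrt D)$. Shares of terms of other colours are zero.

**Lemma 3** (The average recovers the chain). *With probability tending to one,*
$$\|S_{\alpha,i}\|\le C,\qquad\Big\|\frac1n\sum_iS_{\alpha,i}-S_\alpha\Big\|\le\frac C{\sqrt n}$$
*for all $\alpha$ and $i$, where $C$ depends only on $k$ and $K$.*

*Proof.* Given the slot vectors, $X-\beta o\theta^\top$ is centered Gaussian with covariance at most $I$. Lemma 1(d) bounds its norm by $C\sqrt N$, and the norm of its group average by $C\sqrt{N/n'}$.

Let $Y_i=o\theta^\top/\sqrt D$ for worker $i$ in the group. By the law of large numbers, for $i\ne i'$,
$$\|Y_i\|_F\to1,\qquad\|S_\alpha\|_F\to1,\qquad\langle Y_i,S_\alpha\rangle\to c_\alpha,\qquad\langle Y_i,Y_{i'}\rangle\to c_\alpha^2$$
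in probability. For squared terms we use that $Q$ is independent of the slot vectors. Hence
$$\Big\|\frac1{n'}\sum_iY_i-c_\alpha S_\alpha\Big\|_F^2\to\frac{1-c_\alpha^2}{n'}.$$
Both claims follow. ∎

For the next lemma, fix a good $Q$ and a set of terms of one colour. Let $W$ be one worker's slot vectors for these terms, and let $X=(X_\alpha)$ be its matrices. The hidden vectors are averaged out, so $W$ is standard Gaussian.

**Lemma 4** (Short lists cannot locate the slot vectors). *Fix $\delta>0$. Let $\mathcal S_1,\dots,\mathcal S_M$ be sets with $\Pr(W\in\mathcal S_m)\le e^{-\delta N}$ and $\log M=o(N^{p+1})$. There is $c>0$ such that, for large $N$ and every selection rule $m(\cdot)$,*
$$\Pr\big(W\in\mathcal S_{m(X)}\big)\le e^{-cN}.$$
*The bound is uniform over the sets and over good $Q$.*

*Proof.* The density of $X$ given $W$ is $L(X,W)=\prod_\alpha\mathcal M_\beta(X_\alpha\theta_\alpha,o_\alpha)$. Let $Z(X,\theta)$ be its average over the output slots. Plain terms contribute a factor $1$ to $Z$, and squared terms contribute $Z_Q(X_\alpha\theta_\alpha)$.

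Let $\mathcal T=\{X:\max_\alpha\|X_\alpha\|\le C_0\sqrt N\}$, with $C_0$ large. The events $X\notin\mathcal T$ and $\max_\alpha\|o_\alpha\|>C_0\sqrt N$ have exponentially small probability, and $\gamma(\mathcal T)\to1$.

The tuple $(X_\alpha\theta_\alpha)$ has density $Z$ with respect to $\gamma$. Since $Q$ is good, $\mathbb EZ\le N^{O(1)}$. So for every fixed $\kappa>0$, the event $Z>e^{\kappa N}$ also has exponentially small probability.

After discarding these events, it remains to bound $\int_{\mathcal T}\max_mF_m\,d\gamma$, where
$$F_m(X)=\mathbb E_W\Big[L(X,W)\,\mathbf 1\big\{W\in\mathcal S_m,\ \max_\alpha\|o_\alpha\|\le C_0\sqrt N,\ Z(X,\theta)\le e^{\kappa N}\big\}\Big].$$
Here $\mathbb E_W$ uses the prior law of $W$. A set of input vectors of prior probability $\pi$ contributes at most $\pi e^{\kappa N}$ to $F_m$. In particular $F_m\le e^{\kappa N}$.

Fix $m$ and define
$$\mathcal D=\{X\in\mathcal T:F_m(X)\ge e^{-\kappa N}\},\qquad
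\mathcal C=\{X\in\mathcal T:\mathbb E_W[L(X,W)\mathbf 1_{\mathcal S_m}(W)]\le4e^{-\delta N}\}.$$
Markov's inequality gives $\gamma(\mathcal C)\ge1/2$ for large $N$. We claim that, for suitable $\eta,\kappa>0$, the Frobenius distance between $\mathcal C$ and $\mathcal D$ is at least $\eta N^{(p+1)/2}$.

Suppose that $X\in\mathcal D$ and $X'\in\mathcal C$ are closer, and put $\Delta=X-X'$. Since $\mathbb E\,\theta_\alpha\theta_\alpha^\top=N^{-k_\alpha}I$ and $k_\alpha\ge p$,
$$\mathbb E\|\Delta_\alpha\theta_\alpha\|^2\le\eta^2N.$$
Both $X$ and $X'$ lie in $\mathcal T$, so $\|\Delta_\alpha\theta_\alpha\|$ is $2C_0\sqrt N$-Lipschitz in each normalized input. By Lemma 1(c), we have $\max_\alpha\|\Delta_\alpha\theta_\alpha\|\le2\eta\sqrt N$ outside a set of inputs of probability $Ce^{-c_1\eta^2N}$.

The function $\log\mathcal M_\beta(y,o)$ is $C\sqrt N$-Lipschitz in $y$ when $\|y\|,\|o\|\le C_0\sqrt N$. On the remaining part of the integral defining $F_m(X)$, we therefore have $L(X,W)\le e^{C_1\eta N}L(X',W)$. It follows that
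$$e^{-\kappa N}\le F_m(X)\le Ce^{(\kappa-c_1\eta^2)N}+4e^{(C_1\eta-\delta)N}.$$
Choose $\eta=\delta/(2C_1)$ and $\kappa=\min\{\delta/4,c_1\eta^2/3\}$. The right side is then $O(e^{-2\kappa N})$, a contradiction. This proves the claim.

Lemma 1(b) now gives $\gamma(\mathcal D)\le e^{-\eta^2N^{p+1}/2}$. A union bound over $m$ yields
$$\int_{\mathcal T}\max_mF_m\,d\gamma\le e^{-\kappa N}+Me^{\kappa N-\eta^2N^{p+1}/2}\le2e^{-\kappa N}.\qquad∎$$

**Lemma 5** (One level per round). *Suppose that every worker knows its own matrices, $Q$ and $g_0$. A protocol with $R<J$ rounds and $B=o(N^{p+1})$ outputs a point within distance $1/2$ of $u_J$ with probability tending to zero.*

*Proof.* Fix a good $Q$, the vector $g_0$ and the shared randomness. All estimates below are uniform in them.

Write $X_i$ for worker $i$'s data and $\Pi_j$ for the transcript of the first $j$ rounds. The event $\Pi_j=\pi$ has the form $\bigcap_i\{X_i\in A_i(\pi)\}$. The set $A_i(\Pi_{j+1})$ is determined by $\Pi_j$ and worker $i$'s next message.

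Let $\mu^i_U$ be the law of $X_i$ given $U$. Let $\mu^{i,j}_U$ be the law obtained when each term of level above $j$ is instead generated from its own fresh copy of the hidden vectors. Define
$$\Gamma_{i,j}=\frac{\mu^i_U(A_i(\Pi_j))}{\mu_U^{i,j}(A_i(\Pi_j))}.$$
All these laws have positive densities, so the ratio is defined almost surely. We prove by induction on $j$ that
$$\Pr(\Gamma_{i,j}>e^{\delta N})=e^{-\Omega(N)}\quad\text{for every $i$ and every fixed }\delta>0.\tag{3}$$
For $j=0$ the ratio is $1$.

Assume (3) for $j$. Fix $i$ and $\delta$, and let $\mathcal E=\{\Gamma_{i,j+1}>e^{\delta N}\}$. Let $\Pr'$ be the law under which $X_i\sim\mu^i_U$ and $X_l\sim\mu_U^{l,j}$ for $l\ne i$.

The event $\mathcal E$ is determined by $(U,X_i,\Pi_j)$. The density of this triple under $\Pr$ with respect to $\Pr'$ is $\prod_{l\ne i}\Gamma_{l,j}$. Hence, for every fixed $\delta'>0$,
$$\Pr(\mathcal E)\le e^{-\Omega(N)}+e^{n\delta'N}\,{\Pr}'(\mathcal E).\tag{4}$$

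Split $X_i$ into $X_i^-$, its terms of level at most $j+1$, and $X_i^+$, the rest. Let $U^+$ be the hidden vectors occurring in $X_i^+$, and let $U^-$ be the others. The vectors in $U^+$ have indices at least $j+1$, and by the colouring none occurs in $X_i^-$. So under $\Pr'$, the pair $(U^+,X_i^+)$ is independent of $(U^-,X_i^-,(X_l)_{l\ne i})$. Condition on the latter.

Now $A_i(\Pi_{j+1})$ is a function of $X_i^+$ with at most $2^{nRB}$ values. For each possible value $A$,
$$\mathbb E_{U^+}\,\mu_U^i(A)=\mu_U^{i,j+1}(A),$$
and the right side does not depend on $U^+$. By Markov's inequality, the set
$$\mathcal S_A=\{U^+:\mu_U^i(A)>e^{\delta N}\mu_U^{i,j+1}(A)\}$$
has prior probability at most $e^{-\delta N}$.

Since $U^+$ is a function of the slot vectors of $X_i^+$, Lemma 4 gives $\Pr'(\mathcal E)\le e^{-cN}$. Taking $\delta'=c/(2n)$ in (4) completes the induction.

Finally, draw every $X_i$ from $\mu_U^{i,R}$. Under this law $\Pi_R$ is independent of $u_J$, so the output is within $1/2$ of $u_J$ with probability at most $e^{-cN}$. The true law of $(U,\Pi_R)$ has density $\prod_i\Gamma_{i,R}$ with respect to this one. Applying (3) with $\delta=c/(2n)$ proves the lemma. ∎

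#### The hard loss

Put $k=\max\{p,3\}$ and $\ell=\lfloor(k+1)/2\rfloor$. Let $k'$ be the odd number among $k+1$ and $k+2$. Then $2\ell\le k+1$ and $4\ell>k'$.

The loss has blocks $w_t=(x_t,q_t)\in\mathbb R^N\times\mathbb R^{KN}$ for $0\le t\le T$. Each $x_t$ has a hidden unit direction $\bar u_t$, and we write $z_t=\langle\bar u_t,x_t\rangle$.

- For even $k$, put $\varphi(u)=u$ and $\hat w_t=x_t$.
- For odd $k$, put $\varphi(u)=Q(u,u)$ and $\hat w_t=q_t$.

In both cases $z_t^k\langle\varphi(\bar u_t),\hat w_t\rangle$ has degree $k+1$. When $q_t\approx Q(x_t,x_t)$, it acts like the odd power $z_t^{k'}$.

Fix smooth functions $\chi$ and $\omega$ on $[0,\infty)$. The cutoff $\chi$ takes values in $[0,1]$, equals $1$ on $[0,2]$ and vanishes on $[3,\infty)$. The wall $\omega$ is nondecreasing, vanishes on $[0,1]$ and equals $v^2$ for $v\ge2$. For a radius $\varrho\ge1$ and constants $\eta,\Lambda,A>0$, let $\chi_t=\chi(\|w_t\|/\varrho)$ and
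$$V(x,q)=\Lambda\varrho^{k-3}\|q-Q(x,x)\|^2+\frac{\|q\|^{2\ell}}{4\ell},$$
$$\Phi=-\eta z_0+\sum_{t=0}^T\Big[\chi_t\Big(V(w_t)-\frac{z_t^k\langle\varphi(\bar u_t),\hat w_t\rangle}{k'}\Big)+A\varrho^{k+1}\omega\Big(\frac{\|w_t\|}\varrho\Big)\Big]+\sum_{t=1}^TL_t .$$

**Links for $p\ge2$.** Set $L_t=-\eta\chi_{t-1}\chi_tz_{t-1}^kz_t$, with $\bar u_t=u_t$ and $J=T$. In this case we put $m=1$.

**Links for $p=1$.** Each link is a path of $m$ further blocks $y_{t,1},\dots,y_{t,m}\in\mathbb R^N$, each with its own hidden direction. Let $z_{t,i}$ be the coordinate of $y_{t,i}$ in that direction. Number all directions in chain order, so that $\bar u_t=u_{t(m+1)}$ and $J=T(m+1)$.

Let $H=m^2\mathsf P+I/2$, where $\mathsf P$ is the Laplacian of the path on $m$ vertices. The vector $v=H^{-1}e_1$ is nonnegative by the maximum principle. Summing rows of $Hv=e_1$ gives
$$\sum_iv_i=2,\qquad m^2(v_i-v_{i+1})=\tfrac12\sum_{j>i}v_j\in[0,1].$$
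So every $v_i$ lies in $[1/m,3/m]$. With $\lambda=\sqrt{\eta/v_m}$, set
$$L_t=\sum_i\frac{H_{ii}}2\|y_{t,i}\|^2-m^2\sum_{i<m}z_{t,i}z_{t,i+1}-\lambda(z_{t-1}z_{t,1}+z_{t,m}z_t)+\frac{\lambda^2v_1}2(z_{t-1}^2+z_t^2).$$

Apart from $-\eta z_0$, the hidden directions enter $\Phi$ only through terms $S_\alpha$ as defined above. There are at most three per level, and each has between $p$ and $k$ inputs. The function $\Phi$ is affine in these terms.

**Lemma 6** (Stationary points reveal the last direction). *There are positive constants $\eta,\zeta,\Lambda,A,\varrho_0,c_0,C$, depending only on $k$, with the following property. Suppose that $\varrho\ge\varrho_0$ and that (2) holds. Obtain $\tilde\Phi$ from $\Phi$ by changing each term by a form of norm at most $\zeta/m^2$. Then*
$$\tilde\Phi(0)-\inf\tilde\Phi\le C(T+1),\qquad\text{and}\qquad\|\nabla\tilde\Phi\|\le c_0\ \Longrightarrow\ \|x_T-\bar u_T\|\le\tfrac12 .$$

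*Proof.* Assume $\eta\le1$ and $\zeta\le1/8$. Unnamed constants depend only on $k$.

*Step 1: eliminating the paths.* For $p=1$, the part of the unperturbed $L_t$ involving $y$ is $\frac12\langle y,\mathbf Hy\rangle-\langle y,\mathbf K(x_{t-1},x_t)\rangle$. Here $\mathbf H\succeq I/2$, and $\|\mathbf H^{-1}\mathbf K\|\le C$ because $\lambda\|v\|\le3$. Direct substitution gives $\min_yL_t=-\eta z_{t-1}z_t$.

The perturbation changes $\mathbf H$ and $\mathbf K$ by at most $2\zeta$. By the resolvent identity, $\mathbf H^{-1}\mathbf K$ stays bounded and $\mathbf K^\top\mathbf H^{-1}\mathbf K$ changes by $O(\zeta)$.

Now minimize over all path variables. The gradient of the resulting function is $\nabla_w\tilde\Phi$ plus, for each link, $(\mathbf H^{-1}\mathbf K)^\top\nabla_y\tilde\Phi$ with the perturbed matrices. This identity holds at every $y$, so that gradient has norm at most $C\|\nabla\tilde\Phi\|$. We may therefore replace $L_t$ by $-\eta z_{t-1}z_t$ plus a quadratic form in $(x_{t-1},x_t)$ of norm $O(\zeta)$.

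*Step 2: coercivity.* For every $C_1$ there is $C_2$ such that, whenever $\Lambda\ge C_2$ and $\|x\|\le3\varrho$,
$$V(x,q)\ge C_1\big(\|x\|^{k+1}+\|x\|^k\|\hat w\|+\|q\|\big)-C_2.\tag{5}$$
Recall that $2\ell=k+1$ when $\hat w=q$. By Young's inequality, it suffices to dominate any given multiple of $\|x\|^{k+1}$, up to an additive constant.

If $\|q\|\ge\|x\|^2/4$, the second part of $V$ does so, since $4\ell>k+1$. Otherwise (2) gives $\|q-Q(x,x)\|\ge\|x\|^2/4$. The first part of $V$ is then at least $3^{3-k}\Lambda\|x\|^{k+1}/16$. This proves (5).

*Step 3: the initial gap.* We have $\tilde\Phi(0)=0$. By (5), the cut-off part of block $t$ is at least $C_1\chi_t\|x_t\|^{k+1}-C_2$. The links and the linear term together are at least
$$-C\sum_t\big(1+\|x_t\|^2+\chi_t\|x_t\|^{k+1}\big).$$
For large $C_1$, the blocks absorb the last summand. They also absorb $\|x_t\|^2$, up to a constant, when $\|w_t\|\le2\varrho$. For larger blocks the wall absorbs it, provided $A$ is large. This proves the gap bound.

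*Step 4: bounding stationary points.* Suppose that the gradient has norm at most $1$, and consider a block of largest norm. If $\|w_t\|\ge2\varrho$, the wall contributes a gradient of norm $2A\varrho^{k-1}\|w_t\|$ to that block. Everything else contributes at most $C\Lambda\varrho^{k-1}\|w_t\|$. This is impossible when $A$ is large compared with $\Lambda$. So all cutoffs equal $1$ near our point.

Let $\bar x=\max_t\|x_t\|$. Take the inner product of the gradient in block $t$ with $(x_t,2q_t)$. The wall contributes a nonnegative amount, and $V$ contributes
$$4\Lambda\varrho^{k-3}\|q_t-Q(x_t,x_t)\|^2+\|q_t\|^{2\ell}\ge V(w_t).$$
Therefore
$$V(w_t)\le C\big(1+\bar x^{k+1}+\|x_t\|^k\|\hat w_t\|+\|q_t\|\big).$$
Apply (5) with $C_1=2C$, first at a block attaining $\bar x$ and then at every block. We obtain
$$\|w_t\|\le C,\qquad\|q_t-Q(x_t,x_t)\|\le C\Lambda^{-1/2},\tag{6}$$
with $C$ independent of $\eta,\zeta,\Lambda,A$. Choose $\varrho_0$ larger than this constant, so that the wall vanishes near our point.

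*Step 5: the effective equation.* Now suppose $\|\nabla\tilde\Phi\|\le c_0$. Let $\mathsf J_t$ be the Jacobian of $x\mapsto Q(x,x)$ at $x_t$. In $\nabla_{x_t}\tilde\Phi+\mathsf J_t^\top\nabla_{q_t}\tilde\Phi$, the contributions of the first part of $V$ cancel exactly. In the remaining parts, replace $q_t$ by $Q(x_t,x_t)$ using (6), and then apply (2). This gives
$$\|x_t\|^{4\ell-2}x_t-z_t^{k'-1}\bar u_t=a_t\bar u_t+e_t,\qquad a_t=\eta\big(z_{t-1}^j+jz_t^{j-1}z_{t+1}\big).\tag{7}$$
Here $j=1$ if $p=1$ and $j=k$ otherwise, with $z_{-1}=1$ and $z_{T+1}=0$. The error satisfies $\|e_t\|\le C(\zeta+\Lambda^{-1/2}+c_0)$.

Since $k'-1$ is even, the left side of (7) vanishes only at $x_t=0$ and $x_t=\bar u_t$. Its norm depends only on $z_t$ and $\|x_t^\perp\|$, where $x_t^\perp=x_t-z_t\bar u_t$.

Put $\xi=2^{-k-2}$. By compactness in these two variables, we can choose $\eta$ so small that (6), (7) and $\|e_t\|\le\eta/4$ imply
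$$\|x_t\|\le\xi\quad\text{or}\quad\|x_t-\bar u_t\|\le\xi.\tag{8}$$
Then choose $\zeta$, $\Lambda$ and $c_0$ so that $\|e_t\|\le\eta/4$, and finally choose $A$.

*Step 6: propagation.* Suppose that the first alternative in (8) occurs, and let $t$ be its first occurrence. Then $z_{t-1}\ge1-\xi$ and $z_{t+1}\in[-\xi,2]$, so $a_t\ge\eta(1-3k\xi)\ge\eta/2$. The two components of (7) give
$$\|x_t\|^{4\ell-2}z_t\ge z_t^{k'-1}+\eta/4,\qquad\|x_t\|^{4\ell-2}\|x_t^\perp\|\le\eta/4.$$
Thus $z_t\ge\|x_t\|/2>0$, and $\|x_t\|^{4\ell-1}\ge(\|x_t\|/2)^{k'-1}$. Since $4\ell>k'$, this forces $\|x_t\|\ge2^{1-k'}>\xi$, a contradiction. So the second alternative holds for every $t$, including $T$. ∎

#### Completing the proof

Choose $K$ so that (2) holds with the $\zeta$ of Lemma 6. Let $\Phi_i$ be $\Phi$ with every term replaced by worker $i$'s share. By Lemma 3, if $n\ge Cm^4$, then with probability tending to one the average $\tilde\Phi=\frac1n\sum_i\Phi_i$ satisfies the hypothesis of Lemma 6.

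On the same event, for $2\le j\le s+1$,
$$\|\nabla^j\Phi_i\|\le C\varrho^{k+1-j}+Cm^2\,\mathbf 1\{j=2\}.\tag{9}$$
Indeed, on the support of its cutoff, each polynomial has $j$-th derivative $O(\varrho^{k+1-j})$. The cutoffs have $j$-th derivatives $O(\varrho^{-j})$, and the wall has $j$-th derivative $O(\varrho^{k+1-j})$ for $j\ge2$. The paths are quadratic with Hessian $O(m^2)$. Each block occurs in boundedly many summands, so Cauchy–Schwarz gives (9) with no dependence on $T$.

Let $c_1$ be a small constant, define $r$ by $\epsilon=c_0c_1r^\nu$, and set
$$f_i(x)=c_1r^{\nu+1}\Phi_i(x/r),\qquad T=\lceil r^{-\nu-1}\rceil.$$
Take $\varrho=1/r$ if $\nu=k$, and $\varrho=\varrho_0$ if $\nu=s<k$. For $p=1$, take $m=\lceil r^{(1-\nu)/2}\rceil$. Then $m^4=O(\epsilon^{-4/3})$, so the assumed number of workers suffices.

By (9) and Lemma 6, the instance is admissible with probability tending to one. Every $\epsilon$-stationary point of $f$ then determines $u_J$ to within $1/2$.

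The instance has dimension proportional to $N$, with a factor depending on $p,s,\epsilon$. For a given $d$, take the largest $N$ that fits and leave the remaining coordinates unused. By Lemma 5, along any sequence with $d\to\infty$ and $B=o(d^{p+1})$, a successful protocol eventually needs at least $J$ rounds. If the constants $c'$ and $d_0$ in the theorem did not exist, there would be such a sequence of successful protocols with fewer than $J$ rounds.

Finally, $J\ge r^{-\nu-1}$ for $p\ge2$, and $J\ge r^{-(3\nu+1)/2}$ for $p=1$. In both cases $J\ge c\,\epsilon^{-e(p,s)}$. ∎

### A.3 Proof of Theorem 2

Let $r=c\epsilon^{1/\nu}$, and let $\xi$ be a sufficiently large fixed power of $\epsilon$. Every transmitted object is rounded to accuracy $\xi$ in norm. By Lemma 1(a), a symmetric tensor of order $j$ and norm $\epsilon^{-O(1)}$ costs $O(d^j\log(1/\epsilon))$ bits.

The protocol works in phases, starting at $x=0$. At the current point $x$, let
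$$P(h)=\sum_{j=1}^\nu\frac{\nabla^jf(x)[h,\dots,h]}{j!}.$$
For $\|h\|\le r$, the polynomial $P$ approximates $f(x+h)-f(x)$ within $r^{\nu+1}$, and $\nabla P$ approximates $\nabla f(x+h)$ within $r^\nu$. A phase will return $h$ with $\|h\|\le r$ and one of two guarantees:
$$\text{(D)}\quad P(h)\le-3r^{\nu+1},\qquad\qquad\text{(S)}\quad\|\nabla P(h)\|\le Cr^\nu.$$

In case (S), the server outputs $x+h$. In case (D), it broadcasts a rounded step, which lowers $f$ by at least $r^{\nu+1}$. So there are $O(r^{-\nu-1})$ phases, and all local gradients encountered have norm $\epsilon^{-O(1)}$.

**The case $\nu\le p$.** In one round, the workers send all their derivatives of order at most $\nu$. The server obtains an approximation $\hat P$ and minimizes $\hat P(h)+4r^{\nu-1}\|h\|^2$ over $\|h\|\le r$. A boundary minimizer satisfies (D), and an interior minimizer satisfies (S).

**The case $\nu>p$.** Here $(p,\nu)$ is $(1,2)$, $(1,3)$ or $(2,3)$. Write $g=\nabla f(x)$ and $H=\nabla^2f(x)$. Let $\mathsf T=\nabla^3f(x)$ if $\nu=3$, and $\mathsf T=0$ otherwise. Put
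$$\mu=r^{\nu-1},\qquad\rho=r^{(\nu+1)/2},\qquad M=H+(8+120^2)\mu I.$$
For a subspace $E$, let $\pi_E$ be the orthogonal projection onto $E$, and let $M_E$ be the compression of $M$ to $E$.

**Lemma 7.** *Suppose that*
$$P(h)\ge-4\rho^2\quad\text{for all }h\in E\text{ with }\|h\|\le r.\tag{10}$$
*Then $H\succeq-8\mu I$ on $E$, and $M_E\succeq120^2\mu I$. In the norm $\|h\|_M=\langle h,Mh\rangle^{1/2}$ on $E$, the map*
$$\Psi(h)=-M_E^{-1}\pi_E\big(g+\tfrac12\mathsf T[h,h]\big)$$
*sends the ball of radius $10\rho$ into the ball of radius $8\rho$, and is $\frac12$-Lipschitz there.*

*Proof.* Adding (10) at $h$ and $-h$, with $\|h\|=r$, gives the first two claims. In particular, $\|h\|_M\le120\rho$ implies $\|h\|\le r$.

For $u\in E$ with $\|u\|_M=1$, put $a_1=\langle g,u\rangle$ and $a_3=\mathsf T[u,u,u]/6$. Applying (10) at $\pm tu$ gives
$$|a_1t+a_3t^3|\le4\rho^2+t^2/2\qquad(0\le t\le120\rho).$$
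The choices $t=\rho$ and $t=120\rho$ yield $|a_3|\le1/(120\rho)$ and $|a_1|\le5\rho$. By Lemma 1(e), $\mathsf T$ has $M$-norm at most $1/(20\rho)$ on $E$.

On the ball of radius $10\rho$, we conclude that $\|\Psi(h)\|_M\le7.5\rho$ and that the Lipschitz constant is at most $10\rho/(20\rho)$. ∎

Starting from $h_0=0$, the phase makes $I+1=O(\log(1/\epsilon))$ iterations. In iteration $i$, the server collects $g+\frac12\mathsf T[h_i,h_i]$ in one round. It then tries to find $h_{i+1}$ with
$$\big\|Mh_{i+1}+g+\tfrac12\mathsf T[h_i,h_i]\big\|\le\epsilon^3.\tag{11}$$

- For $p=2$, it solves the system using a rounded Hessian, collected once per phase. It also broadcasts a rounded bottom eigenvector of that matrix.
- For $p=1$, it runs $O(\mu^{-1/2}\log(1/\epsilon))$ steps of Polyak's heavy-ball method, tuned to the interval $[\mu,2]$. Each product with $H$ takes one round. A last round computes $Hh_{i+1}$.

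The server rounds and broadcasts every iterate and every averaged vector answer, and uses the rounded values. It stops iterating if a required inverse does not exist or a vector exceeds a suitable norm bound $\epsilon^{-O(1)}$.

Let $E$ be the span of the vectors broadcast in the phase, so that $\dim E=O(r^{-1}\log^2(1/\epsilon))$. In a final round, the workers send the restrictions of their Taylor polynomials to $E$. This fits in the message budget because $d\ge\epsilon^{-2}$.

If the approximate model has minimum at most $-3.5\rho^2$ on the radius-$r$ ball of $E$, its minimizer satisfies (D). Otherwise (10) holds, and the server returns $h_I$. We show that in this case there was no early stop and $h_I$ satisfies (S).

First we verify (11). For $p=2$, the rounded bottom eigenvector lies in $E$. Lemma 7 therefore gives $H\succeq-9\mu I$ on the whole space. Both $M$ and its rounded version have inverses of norm at most $1/\mu$, so (11) holds for small $\xi$.

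For $p=1$, every query $v$ and its rounded answer lie in $E$. The answer is therefore within $O(\xi)$ of both $Hv$ and $\pi_EHv$. So the computation is a heavy-ball run for $M_E$, whose spectrum lies in $[\mu,2]$, with errors $O(\xi)$ per step.

In each eigendirection, the characteristic roots of this recurrence have modulus $\vartheta=(\sqrt2-\sqrt\mu)/(\sqrt2+\sqrt\mu)$. An error is multiplied by $O((j+1)\vartheta^j)$ after $j$ steps. The iterates thus stay polynomially bounded, and the residual for $M_E$ falls below $\epsilon^3/2$. The last product shows that $\|(M-M_E)h_{i+1}\|=O(\xi)$, which gives (11).

By (11), $\|h_{i+1}-\Psi(h_i)\|_M\le\epsilon^3/\sqrt\mu$. Lemma 7 shows inductively that $\|h_i\|_M\le10\rho$, so no early stop occurs and $\|h_i\|\le r$. Contraction gives $\|h_{I+1}-h_I\|\le r^\nu$. Hence
$$\nabla P(h_I)=\big(Mh_{I+1}+g+\tfrac12\mathsf T[h_I,h_I]\big)+M(h_I-h_{I+1})-(8+120^2)\mu h_I$$
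has norm $O(r^\nu)$, which is (S).

A phase takes $O(\log(1/\epsilon))$ rounds for $p=2$, and $O(r^{(1-\nu)/2}\log^2(1/\epsilon))$ rounds for $p=1$. Multiplying by the $O(r^{-\nu-1})$ phases proves the theorem. ∎

### A.4 Proof of Theorem 3

Divide time into consecutive half-open windows of length $b$. What a worker sends during a window depends only on its own loss, the shared randomness, and bits sent before that window. An algorithm finishing by time $t$ is therefore simulated by a protocol with $\lceil t/b\rceil$ rounds and messages of $B_{\max}$ bits. Theorem 1 gives the lower bound.

Conversely, each message and reply in Theorem 2 can be sent within $b$ seconds and arrives $b$ seconds later. Each round thus takes at most $4b$ seconds, whatever the bandwidth trace. ∎
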